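# Polynomial-time decoding beyond the dynamical transition for irregular low-density parity-check codes on the binary symmetric channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding a random low-density parity-check code on a noisy channel is widely regarded as computationally hard between the dynamical and the static transition. We prove that this is false for suitably chosen irregular ensembles on the binary symmetric channel. For any $0<\epsilon<p<1/2$ we construct a degree profile, with very large but bounded degrees and rate at least $1-H_2(p)-\epsilon$, whose dynamical (belief propagation) threshold is at most $\epsilon$. Typical codes of this ensemble are nevertheless decoded exactly in cubic time at every noise level up to $p$, without knowledge of that level. For noise levels between $\epsilon$ and $p$, the same codes show the usual signs of hardness. Belief propagation never changes more than a fraction $\epsilon$ of the received bits. Polynomials in the received word, of degree up to a small constant times the code length, extract almost no benefit from the code. The results do not cover regular codes.

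## I. Introduction

Shannon's theorem [1] allows reliable communication over a binary symmetric channel (BSC) of noise level $p$ at any rate below $1-H_2(p)$, where $H_2$ is the binary entropy. It puts no bound on the cost of decoding. Low-density parity-check (LDPC) codes [2] come with a fast decoder, belief propagation (BP), whose performance can be computed exactly [3]. They are also diluted spin glasses [4,5], so the difficulty of decoding can be compared with a phase diagram.

That diagram has two transitions. BP succeeds below the dynamical transition $p_d$, and optimal decoding succeeds below the static transition $p_c$. Franz et al. [6] proposed that $p_d$ limits all iterative linear-time decoders. Huang [7] studied regular and irregular ensembles on the BSC and found that reinforcement brings zero temperature decoding close to $p_d$, but no further. He related this to the frozen structure of the codewords, and suggested that a better understanding of the region above $p_d$ might lead to new efficient decoders. Today such a region is commonly conjectured to be hard for all polynomial-time algorithms in noisy problems [8]. Lower bounds for low-degree polynomials support this view in related models [9,10].

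The familiar exception is the erasure channel, where Gaussian elimination works up to $p_c$. It is usually set aside because elimination does not tolerate errors. Combinations of BP and elimination are used on noisy channels at finite length [11], but we know of no proof that they pass $p_d$. A recent algorithm list decodes Gallager codes of large degree up to capacity in subexponential time, and leaves polynomial time open [12].

In this paper we show that $p_d$ is not a general barrier to polynomial-time decoding on the BSC. First, we construct standard irregular ensembles, with very large degrees, that are decoded in cubic time almost up to the Shannon limit. The bits fall into three classes. BP and bit flipping recover most of a small first class without error. This turns some checks into a noiseless linear system for a second class, which elimination solves and BP does not. The solution makes the remaining checks usable for the third class, which holds nearly all the bits.

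Second, we prove that $p_d$ can be arbitrarily small for these ensembles. The supposedly hard region is then almost the whole interval below the Shannon limit.

Finally, we prove that in this region the codes also defeat polynomials of small linear degree, and decoders that read a small fraction of the received word for each bit. These bounds allow unlimited preprocessing of the code. The failure of BP is therefore not caused by a bad choice of parity-check matrix.

Several ingredients come from earlier work. Holmgren and Wein [13] used error-correcting codes to protect algebraic structure against noise, in testing problems built to defeat low-degree predictions. Uncoupled irregular ensembles are known to approach capacity under BP [14]. As in that work, we use extra small checks to start the decoding and large bit degrees to finish it, and we prove the version that we need. Bit flipping is analyzed as in [15]. The use of expansion to hide linear equations from low-degree methods goes back to proof complexity [16] and was applied to LDPC decoding in [17].

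Sec. II defines the model. Sec. III gives the degree profile and the mean-field computation. Sec. IV states and proves the theorem, and Sec. V discusses its scope. A lemma on small subgraphs is proved in Appendix A.

## II. Model

A degree profile specifies the fraction $\lambda_l$ of edges attached to bits of degree $l$ and the fraction $\rho_k$ attached to checks of degree $k$. It has finite support and does not depend on the code length. A graph with $E$ edges has $E\lambda_l/l$ bits of degree $l$ and $E\rho_k/k$ checks of degree $k$, where $E$ runs over values that make these numbers integers. The code length $M$ is the number of bits. Each node has as many sockets as its degree, and bit sockets are joined to check sockets by a uniformly random matching.

The parity-check matrix records the edge multiplicities modulo 2. The *sum* of a set of checks is the sum of their rows modulo 2. The design rate $R$ is one minus the number of checks per bit, and the true rate is at least $R$.

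A uniformly random codeword, written in Ising form $\boldsymbol\sigma\in\{\pm1\}^M$, is sent through a BSC of noise level $q$. The receiver sees $y_i=\sigma_i\zeta_i$, where the $\zeta_i$ are independent and equal $-1$ with probability $q$. With $F=\frac12\ln\frac{1-q}{q}$, the BP equations at the Nishimori temperature are

$$
h_{i\to\mu}=Fy_i+\sum_{\nu\in\partial i\setminus\mu}u_{\nu\to i},
\qquad
\tanh u_{\mu\to i}=\prod_{j\in\partial\mu\setminus i}\tanh h_{j\to\mu}. \tag{1}
$$

There is one pair of messages on each edge. The iteration starts from $u=0$ and $h_{i\to\mu}=Fy_i$. Bit $i$ is estimated by the sign of $Fy_i+\sum_\mu u_{\mu\to i}$.

The dynamical threshold $p_d$ is the supremum of the noise levels at which the bit error rate of BP vanishes, when first $M$ and then the number of rounds tend to infinity. The static threshold $p_c$ is the corresponding value for optimal decoding. Shannon's bound gives $H_2(p_c)\le1-R$.

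We write w.h.p. for "with probability tending to one as $M\to\infty$". We freely use local convergence and concentration for this model [3]: the fraction of nodes with a given finite neighborhood, noise included, converges in probability to its value on the associated random tree.

## III. Code construction and mean-field computation

### A. The degree profile

Fix $0<\epsilon<p<1/2$ and put $h=H_2(p)$. Choose $\gamma<\epsilon/2$ with $1/\gamma$ a positive integer. Then choose a rational $\alpha\in(h,1)$ such that

$$
\alpha-h<\gamma(1-\alpha). \tag{2}
$$

Let $D$ be a large multiple of 4 with $D/\alpha$ an integer, and put $L=\ln D$ and $r=\lceil L^2\rceil$.

The symbols $o$, $O$, $\Omega$ and $\sim$ refer to $D\to\infty$, taken after $M\to\infty$, with $p,\epsilon,\gamma,\alpha$ fixed. A fraction is *negligible* if it is $o(D^{-j})$ for every $j$. A set is negligible if its size is a negligible fraction of $M$. At the end, $D$ is fixed at a sufficiently large value.

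The profile is given below, with $n=ED^{-44}$. Within each class, the share of edges is divided equally among the allowed degrees.

| Class | Share of edges | Degrees | Number of nodes |
|---|---|---|---|
| bits $A$ | $\phi_A=1-\phi_B-\phi_C$ | $r/\eta_1<l\le D/\eta_1$ | $\sim\gamma nL$ |
| bits $B$ | $\phi_B=D^{-40}$ | $l=D^4$ | $n$ |
| bits $C$ | $\phi_C=D^{-43}$ | $r<l\le D$ | $\sim nL$ |
| checks 0 | $\eta_0=\eta_1\lceil\sqrt L\rceil/D$ | $k=3$ | $o(nL)$ |
| checks 1 | $\eta_1=\gamma D^{-43}$ | $3<k\le D/\alpha$ | $\sim\alpha\gamma nL$ |
| checks 2 | $\eta_2=D^{-3}$ | $k=D^{41}/4$ | $4n$ |
| checks 3 | $\eta_3=1-\eta_0-\eta_1-\eta_2$ | $\lfloor D^{43}/L\rfloor<k\le D^{44}/\alpha$ | $\sim\alpha nL$ |

The last column follows by summing harmonic series. Thus $M\sim(1+\gamma)nL$ and

$$
R=1-\alpha+o(1)\ge1-h-\epsilon. \tag{3}
$$

The degree of a node identifies its class. All degrees are below $D^{45}$, so the neighbors of a negligible set form a negligible set.

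Call the checks of classes 0 and 1 *light*, and those of classes 2 and 3 *heavy*. A heavy check is *typical* if at least half of its edges go to $A$, at least $D/5$ go to $B$, and at most $D^5$ go to $B\cup C$. Two properties hold w.h.p.

**(P1)** At most $MD^{-39}$ edges join light checks to $B\cup C$. Indeed, their number is close to $E(\eta_0+\eta_1)(\phi_B+\phi_C)\sim\gamma nD^{-39}$.

**(P2)** The atypical heavy checks form a negligible set. This follows from Chernoff's bound, since the mean number of edges from a heavy check to $B$ lies between $D/4$ and $D^4/\alpha$.

### B. Small subgraphs

Let $T$ be a set of nodes on one side of a bipartite graph. An edge at $T$ is *shared* if its other end receives a second edge from $T$.

**Lemma 1.** *W.h.p. the following statements hold. Parts (a) and (b) hold in every subgraph of the factor graph with $\theta=D^{-270}/3$. They hold with $\theta=D^{-30}/3$ in every subgraph whose bits lie in $B\cup C$.*

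*(a) If $1\le|T|\le\theta M$, fewer than $4|T|$ edges at $T$ are shared.*

*(b) If $|T|\le\theta M/2$, a greedy procedure enlarges $T$ to a set $\bar T$ on the same side, with $|\bar T|\le2|T|$, such that every other node on that side has at most 7 edges to neighbors of $\bar T$.*

*(c) Take a set $V$ of bits and a family of checks whose edges all go to $V$. Suppose that each bit of $V$ has at least 8 edges to this family. Start from a word that differs from a codeword in at most $MD^{-320}$ positions of $V$, and flip single bits as long as this lowers the number of violated checks in the family. The result agrees with the codeword on $V$.*

The proof is in Appendix A.

### C. Density evolution

We describe messages by symmetric densities, as in [3]. Write $\otimes$ for their combination at a bit and $\boxtimes$ for their combination at a check. Let $\Delta_0$ be the density of a useless message and $\Delta_\infty$ that of a perfect one.

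The entropy $s(a)$, in bits, and the Bhattacharyya parameter $Z(a)$ are linear in the density $a$. The parameter $Z$ is multiplicative under $\otimes$ and bounds the error probability. We use the standard relations

$$
s(a\otimes b)+s(a\boxtimes b)=s(a)+s(b),\qquad Z^2\le s\le Z,\qquad s(a\boxtimes a)\le1-(1-s(a))^2. \tag{4}
$$

Both BP stages of our decoder will be compared with the following recursion, in which $c$ is the channel density:

$$
\begin{aligned}
\tilde a&=\phi a+(1-\phi)\Delta_\infty, &
b&=\frac1{k_+-k_-}\sum_{j=k_-}^{k_+-1}\tilde a^{\boxtimes j},\\
\tilde b&=\eta b+\eta'\tilde a^{\boxtimes2}+(1-\eta-\eta')\Delta_0, \quad&
a&=\frac1{l_+-l_-}\sum_{j=l_-}^{l_+-1}c\otimes\tilde b^{\otimes j}.
\end{aligned} \tag{5}
$$

Here a check input is already known with probability $1-\phi$. An edge of a bit leads to a usable check of degree in $(k_-,k_+]$ with probability $\eta$, and to a usable extra check of degree 3 with probability $\eta'$. Started from $a=\Delta_0$, the recursion improves monotonically and converges to a fixed point [3].

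**Lemma 2.** *Suppose that $s(c)\le h$, $\eta l_-\sim r$, $\eta l_+\sim D$ and $\phi(k_+-k_-)\sim D/\alpha$. Suppose also that either $\phi k_-\to0$, or $k_-=3$ and $\eta'l_+\to\infty$. Then after finitely many rounds, a bit of any degree above $l_-$ has error probability $e^{-\Omega(r)}$. This bound is negligible and uniform in $c$.*

*Proof.* Work at the fixed point. By (4) we may define

$$
J=s(a)-s(a\otimes b)=s(a\boxtimes b)-s(b).
$$

Both sums in (5) telescope when one more input is attached. At a bit this gives

$$
\eta J\le s(a)-s(a\otimes\tilde b)=\frac{s(c\otimes\tilde b^{\otimes l_-})-s(c\otimes\tilde b^{\otimes l_+})}{l_+-l_-}\le\frac{h}{l_+-l_-}.
$$

At a check it gives

$$
\phi J=s(\tilde a\boxtimes b)-s(b)=\frac{s(\tilde a^{\boxtimes k_+})-s(\tilde a^{\boxtimes k_-})}{k_+-k_-}.
$$

Entropy is increasing and subadditive under $\boxtimes$. Eliminating $J$, we obtain

$$
s(b)\le s(\tilde a^{\boxtimes k_+})\le k_-\phi\,s(a)+\frac h\alpha+o(1). \tag{6}
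$$

If $\phi k_-\to0$, the first term on the right is $o(1)$. In the other case, $s(\tilde a)\le h$ and (4) give $Z(\tilde b)\le1-\Omega(\eta')$. Summing a geometric series in (5) then gives $s(a)\le Z(a)=O(1/(\eta'l_+))$, so the first term is again $o(1)$.

Hence $Z(b)\le\sqrt{h/\alpha}+o(1)$, and $Z(\tilde b)\le1-\Omega(\eta)$. The error probability at the fixed point is at most $Z(\tilde b)^{l_-}=e^{-\Omega(r)}$. By convergence, twice this bound holds after finitely many rounds. ∎

## IV. Results and Discussions

**Theorem.** *Let $0<\epsilon<p<1/2$. For sufficiently large fixed $D$, the ensemble of Sec. III A has bounded degrees, all at least 3, and design rate at least $1-H_2(p)-\epsilon$. With $\kappa=D^{-300}$, its minimum distance exceeds $\kappa M$ w.h.p., and the following statements hold.*

*(i) There is a decoder with running time $O(M^3)$ that, for every fixed $q\le p$, returns the transmitted codeword w.h.p. It is not told $q$.*

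*(ii) W.h.p. there is a set $U$ of at least $(1-\epsilon)M$ bits such that, for every $q\in[\epsilon,p]$ and every received word, the BP estimate of each $i\in U$ equals $y_i$ at all times. This holds for any update order and any damping.*

*(iii) For every fixed $q\in[\epsilon,p]$, w.h.p. the code has two further properties. All real polynomials $f_1,\dots,f_M$ of degree at most $\kappa M$ satisfy*

$$
\frac1M\sum_i\mathbb E\bigl(f_i(\mathbf y)-\sigma_i\bigr)^2\ge(1-\epsilon)\,4q(1-q). \tag{7}
$$

*Every decoder that estimates each bit from at most $\kappa M$ adaptively chosen received symbols has bit error rate at least $(1-\epsilon)q$. The polynomials and the decoder may depend on the code in any way.*

*In particular, $p_d\le\epsilon$, while $p\le p_c$ and $H_2(p_c)\le H_2(p)+\epsilon$.*

The values $4q(1-q)$ and $q$ in part (iii) are attained by looking at $y_i$ alone.

The rate was computed in (3). For the distance, note that every bit has degree above $r$. By Lemma 1(a), any nonempty set of at most $\kappa M$ bits therefore has an unshared edge, and flipping that set violates a check. The three numbered statements are proved below.

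### A. Decoding in polynomial time

Assume first that $q$ is known. The decoder has five steps.

**Step 1: approximate recovery of $A$.** Run BP using only the light checks whose edges all go to $A$.

On the tree, a light check reached from a bit of $A$ qualifies with probability at least $\xi=1-D^{-38}$. For the analysis, discard further checks at random so that this probability is exactly $\xi$. BP is optimal on a tree, so this can only increase its error. We obtain (5) with

$$
\phi=1,\quad \eta=\xi\eta_1,\quad \eta'=\xi\eta_0,\quad l_-=r/\eta_1,\quad l_+=D/\eta_1,\quad k_-=3,\quad k_+=D/\alpha.
$$

Since $\eta'l_+\sim\sqrt L$, Lemma 2 applies. After a number of rounds independent of $M$, the errors in $A$ form a negligible set w.h.p.

**Step 2: exact recovery of most of $A$.** A bit of $A$ has on average at least $\xi r$ edges to the checks used in Step 1. By Chernoff's bound, the set $T$ of bits of $A$ with fewer than 15 such edges is negligible.

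Apply Lemma 1(b) in the subgraph of these checks and put $A^*=A\setminus\bar T$. Every bit of $A^*$ has at least 8 edges to light checks lying wholly in $A^*$. Run bit flipping with those checks. By Lemma 1(c), it recovers every bit of $A^*$.

**Step 3: Gaussian elimination on $B$.** Call a check of class 2 *clean* if all its edges go to $A^*\cup B$. The clean checks now form a noiseless linear system over $\mathbb F_2$ for the bits of $B$. Use elimination to find every bit that this system determines. We show that the undetermined bits form a negligible set.

Condition on the class of the bit at each check socket, and on all edges at $A$. This fixes the clean checks and the number $k_\mu$ of edges from each of them to $B$. The matching to the sockets of $B$ remains uniform.

There are $4n$ checks of class 2. A fraction $o(1)$ of them is atypical or meets $C\cup(A\setminus A^*)$. A fraction $1/2+o(1)$ has an odd number of edges to $B$. So w.h.p. at least $3n$ clean checks have $k_\mu\ge D/5$, and at least $3n/2$ have $k_\mu$ odd.

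Fix a binary vector on $B$ with $\omega n$ ones. All bits of $B$ have the same degree, so its ones are matched to a uniformly random subset, of density $\omega$, of the available check sockets. Such a subset is an independent Bernoulli($\omega$) sample conditioned on its most likely size. That size has probability at least $1/(E+1)$. Hence the vector solves the homogeneous system with probability at most

$$
(E+1)\prod_{\mu\ \mathrm{clean}}\frac{1+(1-2\omega)^{k_\mu}}2. \tag{8}
$$

For $\omega>1/2$, the product is at most $2^{-3n/2}$. For $\omega\le1/2$, the inequality $(1+e^{-t})/2\le e^{-0.3\min(1,t)}$ bounds it by

$$
\exp\bigl[-0.9\,n\min(1,\,0.4\,\omega D)\bigr].
$$

There are at most $\min\{2^n,(e/\omega)^{\omega n}\}$ vectors of this weight. A union bound shows that w.h.p. no homogeneous solution has $\omega\ge e^{-D/5}$.

A uniformly random homogeneous solution equals one on each undetermined bit with probability $1/2$. There are therefore at most $2e^{-D/5}n$ undetermined bits.

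**Step 4: approximate recovery of $C$.** Let $X$ consist of $A\setminus A^*$ and the undetermined bits of $B$. Run BP on $C$, using the checks of class 3 that avoid $X$ and the known values on $(A\cup B)\setminus X$. In the analysis we may supply the true values, since Steps 2 and 3 find them w.h.p.

The set $X$ is negligible and is determined by the edges at checks of classes 0, 1 and 2. Condition on these edges. The sockets of class 3 are matched uniformly to the remaining bit sockets. As $M\to\infty$, a fraction $\phi_C$ of those lies in $C$, and at most a negligible fraction $\nu$ lies in $X$. The remaining degrees in $C$ are the original ones thinned with retention probability $\eta_3$.

On the resulting tree, a check is usable with probability at least $\xi'=1-D^{45}\nu$. Given that it is usable, its other inputs independently lie in $C$ with probability at most $\phi_C/(1-\nu)$, and are otherwise known. BP is thus at least as good as (5) with

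$$
\phi=\frac{\phi_C}{1-\nu},\quad\eta=\xi'\eta_3,\quad\eta'=0,\quad l_-=r,\quad l_+=D,\quad k_-=\Bigl\lfloor \frac{D^{43}}L\Bigr\rfloor,\quad k_+=\frac{D^{44}}\alpha.
$$

Now $\phi k_-\sim1/L$, so Lemma 2 applies. The errors in $C$ form a negligible set w.h.p.

**Step 5: exact recovery of the codeword.** Give the bits of $X$ arbitrary values and run bit flipping on the whole graph. The set of errors is negligible and all bit degrees exceed 8. By Lemma 1(c), the result is the transmitted codeword.

Elimination costs $O(M^3)$ operations, and the other steps cost $O(M^2)$.

It remains to remove the knowledge of $q$. Tune Steps 1 and 4 to a value $q_0\in(0,p]$. Each decision in these steps uses a bounded number of noisy symbols, so its error probability is continuous in the true $q$, uniformly in $M$. The tuned decoder therefore works on an open interval around $q_0$. Near $q=0$, bit flipping alone works. By compactness, finitely many decoders cover $[0,p]$.

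Run all of them and return the resulting codeword closest to $\mathbf y$. Nearest-codeword decoding minimizes the block error probability, which we have shown can be made to vanish. So the transmitted codeword is w.h.p. the unique nearest one, that is, the ground state, and it is the one returned. This proves (i). ∎

Steps 1–5 use the channel only through Lemma 2. Given the log-likelihood ratios, they therefore succeed on every binary memoryless symmetric channel of capacity at least $1-H_2(p)$, including Gaussian channels.

### B. Failure of belief propagation

Call a set $U\subseteq B\cup C$ *sealed* if every check has either no edge or at least $r$ edges to $U$. A union of sealed sets is sealed, so each $S\subseteq B\cup C$ has a largest sealed subset $U(S)$. Let $K$ consist of the heavy checks and the light checks adjacent to $B\cup C$.

**Lemma 3.** *Let $S$ contain each bit of $B\cup C$ independently with a fixed probability in $[2\epsilon,1]$. Then w.h.p. $|S\setminus U(S)|\le MD^{-33}$.*

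*Proof.* Let $T$ be the set of checks in $K$ with fewer than $r+7$ edges to $S$. A heavy check has on average at least $\epsilon D/2$ such edges. Chernoff's bound and (P1) give $|T|\le2MD^{-39}$.

Apply Lemma 1(b) in the subgraph with bits $B\cup C$, and delete from $S$ all neighbors of $\bar T$. Checks in $\bar T$ or outside $K$ have no edges to the remaining set, and all other checks have at least $r$. That set is therefore sealed. By (P1) and (P2), at most $MD^{-33}$ bits were deleted. ∎

Take $U=U(B\cup C)$. Then $|U|/M\ge1/(1+\gamma)-o(1)\ge1-\epsilon$. Put

$$
\delta=\operatorname{artanh}\bigl(\tanh^{r-1}2F\bigr).
$$

Uniformly in $q\in[\epsilon,p]$ we have $\delta=e^{-\Omega(r)}$, and hence $D^4\delta<F$.

We claim that $|h_{i\to\mu}|\le2F$ and $|u_{\mu\to i}|\le\delta$ on all edges at $U$ at all times. This is true initially. A check update preserves it, because the check has at least $r-1$ other inputs from $U$. A bit update preserves it, because bits of $U$ have degree at most $D^4$. Damping takes convex combinations and also preserves it.

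The total field at each $i\in U$ therefore always has the sign of $y_i$. This proves (ii). Since $U$ does not depend on the noise, the bit error rate of BP stays at least $(1-\epsilon)q$, and so $p_d\le\epsilon$. ∎

### C. Failure of low-degree and local decoders

The code could conceivably satisfy useful sparse parity checks that are sums of very many rows. The next lemma excludes this for the rows that involve $B\cup C$.

**Lemma 4.** *W.h.p., every set of checks whose sum has weight at most $3\kappa M$ has at most $MD^{-30}/3$ members in $K$.*

*Proof.* We first bound a rank. At $q=p$, the noise on $C$ can be recovered from its syndrome w.h.p. To do so, choose a uniformly random word with that syndrome, add fresh noise on $A\cup B$, and apply part (i). By Fano's inequality, the columns indexed by $C$ have rank at least $(h-o(1))|C|$ w.h.p. These columns vanish outside $K$, and $|K|\sim\alpha|C|$.

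Call $W\subseteq K$ a *candidate* if $|W|>MD^{-30}/3$ and its sum has at most $3\kappa M$ ones in $C$. A set of checks violating the lemma meets $K$ in a candidate. There are $2^{o(M)}$ vectors of weight at most $3\kappa M$, so the rank bound leaves at most

$$
2^{(\alpha-h+o(1))|C|} \tag{9}
$$

candidates.

Condition on all edges except those between $A$ and the heavy checks. This fixes the candidates and the typical checks. For each candidate $W$, both $W$ and $K\setminus W$ contain at least $MD^{-31}$ typical checks. For $W$ this follows from (P1) and (P2). If it failed for $K\setminus W$, that set would have only $o(M)$ edges to $C$. But the sum of all of $K$ equals one on every bit of $C$ of odd degree, which is about half of $C$. The sum of $W$ would then have too many ones.

Let $\omega$ be the fraction of the unmatched check sockets that belong to $W$. A typical check has at least $D^{41}/8$ of them, so

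$$
\min(\omega,1-\omega)\ge D^{-35}.
$$

The light checks have at most $MD$ edges in total. Thus all but $o(M)$ bits of $A$ have at least $D^{43}$ unmatched sockets. Let $l_i'$ be the number of unmatched sockets of bit $i$. As in (8), the sum of the heavy checks of $W$ takes any prescribed value on $A$ with probability at most

$$
(E+1)\prod_{i\in A}\frac{1+|1-2\omega|^{l'_i}}2=2^{-(1-o(1))|A|}. \tag{10}
$$

For a violation of the lemma, this value must lie within distance $3\kappa M$ of a sum of light checks restricted to $A$. There are at most $2^{(\alpha+o(1))|A|}$ such values. Since $|A|\sim\gamma|C|$, equations (9) and (10) bound the probability of a violation by

$$
2^{[\alpha-h-\gamma(1-\alpha)+o(1)]\,|C|}.
$$

By (2), this tends to zero. ∎

We now prove (iii). Realize the channel by replacing each bit, with probability $2q$, by an independent fair sign. Let $S$ be the set of replaced bits in $B\cup C$. Call $i\in B\cup C$ *hidden* if $i\in U(S\cup\{i\})$. This event does not depend on what the channel does to bit $i$. For a fixed code we therefore have

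$$
2q\sum_{i\in B\cup C}\mathbb P(i\text{ is hidden})=\mathbb E\,|U(S)|.
$$

By Lemma 3 and Markov's inequality, w.h.p. the code is such that the expected number of hidden bits is at least $(1-\epsilon)M$. Fix such a code, satisfying Lemmas 1 and 4 as well.

Condition on which bits other than $i$ are replaced, and suppose that $i$ is hidden. We claim that $\sigma_i$ is uniform and that $(\sigma_i,y_i)$ is independent of any set of at most $2\kappa M$ other received symbols.

If not, linearity of the code gives a sum of checks of weight at most $2\kappa M+1$ whose support consists of $i$ and unreplaced bits. This support meets the sealed set $U'=U(S\cup\{i\})$ in the single bit $i$. Let $W$ be the set of checks in the sum that are adjacent to $U'$. It is nonempty, and $|W|\le MD^{-30}/3$ by Lemma 4. Apply Lemma 1(a) in the subgraph with bits $U'$. At least $(r-4)|W|\ge2$ edges at $W$ are unshared. Each contributes a different bit of $U'$ to the support, which is a contradiction. The claim follows.

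Expand $(f_i(\mathbf y)-\sigma_i)^2$ into monomials. Each involves at most $2\kappa M$ received symbols other than $y_i$. By the claim, its conditional expectation is unchanged if $(\sigma_i,y_i)$ is resampled independently of all the other symbols. After that resampling, no estimator has mean square error below $4q(1-q)$. Averaging over the replacements and over $i$ gives (7).

For a decision tree of depth at most $\kappa M$, the error indicator is a sum over leaves, and each term involves at most $\kappa M$ received symbols. The same argument gives conditional error probability at least $q$ at a hidden bit. Randomized decoders are mixtures of such trees. This proves (iii). ∎

Part (iii) covers every local message-passing rule on the factor graph that runs for at most a small constant times $\ln M$ parallel rounds. This includes the damped and reinforced rules of [7], at any temperature. It also shows that BP has threshold at most $\epsilon$ on every other bounded-degree factor graph of the same code.

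## V. Summary

We have constructed standard irregular LDPC ensembles for the BSC whose dynamical transition is arbitrarily close to zero, and which are decoded in cubic time arbitrarily close to the Shannon limit. Their codewords are separated by a linear distance. Above noise level $\epsilon$, BP remains trapped for all time and polynomials of small linear degree fail. These three properties together therefore do not imply computational hardness, even when every received symbol is noisy. One part of a random code can remove the noise that would otherwise prevent elimination in another part.

The construction has clear limits. Its degrees are bounded but far too large for practice. The decoder is not linear-time, so the proposal of [6] is not contradicted. The parity checks must be known exactly, so the theorem does not refute versions of the low-degree conjecture in which the graph is also perturbed. Whether a polynomial-time decoder can pass $p_d$ for regular codes, or for the small-degree irregular codes of [7], remains open. Any proof of hardness for those codes must use more than the presence of a dynamical transition.

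## Appendix A: Proof of Lemma 1

Let $\Gamma=D^{45}$ for the whole graph and $\Gamma=D^5$ for the subgraph with bits $B\cup C$. By the table, the original degrees of any bit $i$ and check $\mu$ under consideration satisfy $2l_ik_\mu/E\le\Gamma/M$. In both cases $\theta=\Gamma^{-6}/3$.

Any $t\le E/2$ prescribed pairs of sockets are all matched with probability at most $(2/E)^t$. A fixed set of $v\le M\Gamma^{-6}$ nodes therefore spans at least $t=\lceil5v/4\rceil$ edges with probability at most

$$
\frac1{t!}\Bigl(\frac{v^2\Gamma}{4M}\Bigr)^t\le\Bigl(\frac{v\Gamma}M\Bigr)^{5v/4}.
$$

There are at most $2M$ nodes, and hence at most $(6M/v)^v$ such sets. The union bound is

$$
\sum_{1\le v\le M\Gamma^{-6}}\Bigl[6\,\Gamma^{5/4}(v/M)^{1/4}\Bigr]^v.
$$

Each bracket is at most $1/2$ and tends to zero for fixed $v$, so the sum tends to zero. Thus w.h.p. every nonempty set of $v\le M\Gamma^{-6}$ nodes spans fewer than $5v/4$ edges. This property passes to subgraphs.

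(a) Let $Y$ be the set of other ends of the shared edges, and let $t$ be the number of these edges. Then $|Y|\le t/2$. If $|Y|\ge2|T|$, then $T$ and $2|T|$ nodes of $Y$ span at least $4|T|$ edges on $3|T|$ nodes, which is impossible. So $|T\cup Y|\le3|T|$, and $t<\frac54(|T|+t/2)$. This gives $t<\frac{10}3|T|$.

(b) Repeatedly add a node that has at least 8 edges to neighbors of the current set. If $T$ is empty, nothing is added. Otherwise, after $|T|$ additions we would have $2|T|$ nodes with at least $8|T|$ shared edges, contrary to (a). The procedure therefore stops earlier.

(c) Take $\theta=D^{-270}/3$. Let $T$ be the current set of errors, and let $t\ge8|T|$ be its number of edges to the family. Suppose that $1\le|T|\le\theta M$. By (a), more than $t/2$ of these edges are unshared, and each ends in a different violated check.

It follows that at least $|T|$ checks are violated. It also follows that some bit of $T$ has more than half of its edges to the family unshared. Flipping that bit lowers the number of violated checks, so the procedure cannot stop at such a $T$.

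Initially at most $MD^{-275}$ checks are violated, and this number only decreases. Since $|T|$ changes by one at each step, it can never exceed $MD^{-275}$, which is below $\theta M-1$ for large $M$. The procedure therefore ends with $T$ empty. ∎
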